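# Exact Order of the Le Cam Deficiency of Length-Biased Data for Smooth Densities Vanishing at the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract:** For smooth densities vanishing at the origin, Kakizawa (2023) showed under integrability conditions that an asymmetric kernel estimator has the same rate of mean integrated squared error from length-biased data as from a random sample. We determine how far this comparison extends to all bounded losses. Consider a sufficiently large Hölder ball of order $2+\eta$ ($0<\eta\le1$) of densities vanishing at the origin, with a sufficiently large bound on the mean. The minimax total variation error of converting $n$ length-biased observations into $m\le n$ direct observations has the exact order
$$\min\{1,\ m^4/n^3,\ m^{2+2/(3+\eta)}/n^2\}.$$
The corresponding order is obtained for every weight $x^a$, $0<a\le3$. We also answer Kakizawa's question on the untruncated risk of his Bhattacharyya-type estimator, for smoothing parameters proportional to $n^{-2/5}$ and a class of kernels containing the gamma kernel.

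**Keywords:** Biased data; deficiency; boundary problem; asymmetric kernel; lower bound

## 1. Introduction

Under length-biased (LB) sampling, the data have a density proportional to $xf(x)$, while the target is $f$. Cox (1969) estimated the distribution function, and kernel density estimators were given by Bhattacharyya et al. (1988) and Jones (1991). Kakizawa (2023) removed the boundary bias by means of asymmetric kernels. When $f(0)=0$, $f''$ is Hölder-continuous, and some integrals are finite, his Jones-type estimator has mean integrated squared error (MISE) of order $n^{-4/5}$. For this loss, therefore, $n$ LB observations are worth a constant multiple of $n$ direct observations.

The strongest improvement of such a result would cover every bounded loss at once. This amounts to converting the biased sample into an approximate random sample from $f$, and the least error of conversion is Le Cam's (1964) deficiency. The difficulty is that $1/x$ is unbounded, so von Neumann's (1951) rejection method does not apply. Hatjispyros et al. (2015) pointed this out and used a Metropolis chain instead.

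Weighted and direct experiments were compared in parametric families by Bayarri and DeGroot (1989) and Iyengar et al. (1999). Efromovich (2004) compared their minimax MISEs for weights bounded away from zero. Closest to our problem is Block and Polyanskiy (2023), who found the nearly optimal total variation error of *selecting* one of $n$ observations when the likelihood ratio is unbounded; see also Deligiannidis et al. (2024). Axelrod et al. (2022) studied the deficiency between two direct samples of different sizes. To our knowledge, the order of the deficiency of LB sampling over a smoothness class has not been published.

We find this order for all $1\le m\le n$, on a uniform version of Kakizawa's class. For example, when $f''$ is Lipschitz-continuous, the least error of producing $m$ direct observations has order
$$m^4/n^3\ \ (m\le n^{2/3}),\qquad m^{5/2}/n^2\ \ (n^{2/3}\le m\le n^{4/5}),\qquad 1\ \ (m\ge n^{4/5}).$$
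Thus no constant exchange rate is valid for all losses. On the other hand, every selection rule has error at least of order $\min\{1,m^3/n^2\}$, so smoothing improves on selection by a power of $n$.

A second, more elementary result concerns Kakizawa's Bhattacharyya-type estimator, with smoothing parameter $\beta$. He expanded its MISE over $[\beta^\tau,\infty)$ for $\tau<1/2$, and left open in his Remark 5 whether the omitted part is negligible. For $\beta\propto n^{-2/5}$, kernels satisfying Assumption A below, and $f'(0)>0$, we show that this part is infinite and that the exact limit for $\tau$ is $3/2$.

Section 2 introduces the conversion procedures. Assumptions and theorems follow in Sections 3 and 4, and Section 5 notes what remains open. The proofs are collected in the appendices.

We write $\|u\|_{\mathcal S}=\sup_{\mathcal S}|u|$, $\|u\|_1=\int|u|$, and $H^2(u,w)=\int(\sqrt u-\sqrt w)^2$. The total variation distance is $d(P,Q)=\sup_A|P(A)-Q(A)|$, and densities are identified with their laws. The indicator of $\mathcal S$ is $\chi_{\mathcal S}$.

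## 2. Preliminaries

### 2.1. Biased Density and Deficiency

Fix $0<a\le3$. The observations $Y_1,\dots,Y_n$ are iid with density
$$p_f(y)=\frac{y^af(y)}{\mu},\qquad \mu=\int_0^\infty x^af(x)\,dx .$$
The values $a=1,2,3$ give length-, area-, and volume-biased data. For a class $\mathcal G$ of densities, the deficiency is
$$\delta_{n,m}(\mathcal G)=\inf_T\sup_{f\in\mathcal G}d(Tp_f^{\otimes n},f^{\otimes m}),$$
where $T$ ranges over all Markov kernels from $[0,\infty)^n$ to $[0,\infty)^m$. If a procedure for $m$ direct observations has loss in $[0,1]$, applying it to the output of $T$ changes its risk by at most the error of $T$.

### 2.2. Boundary Problem and a Relocation Kernel

Rejection sampling works on $[t,\infty)$ for any $t>0$, and yields of order $nt^a$ points. Obtaining $m$ points in this way leaves a gap $(0,t)$ whose length has order
$$t_*=(m/n)^{1/a}.$$
We fill the gap by moving observations from $[t,2t]$ with an asymmetric kernel.

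Let $\psi(z)=1+z$ for $z\ge0$ and $\psi(z)=e^z$ for $z<0$. For $|\alpha|\le5$ and $0<x<t$, set
$$r_\alpha(x)=v\,\psi\Big(\frac{\alpha(1-v)}{v}\Big),\qquad v=\frac{2x}{3t}.$$
Then $0<r_\alpha\le5$, and $r_\alpha=v+\alpha(1-v)$ for $\alpha\ge0$.

**Definition 1.** A $(t,\alpha)$-trial treats an observation $y$ in one of three ways. It outputs $y$ with probability $\frac14(t/y)^a\chi_{[t,\infty)}(y)$. It outputs a new point $x\in(0,t)$ with sub-probability density
$$\frac14\Big(\frac ty\Big)^a\frac{x\,r_\alpha(x)}{ty}\,\chi_{[t,2t]}(y).$$
Otherwise, it outputs nothing.

The first two probabilities sum to at most $1/4+5/8<1$. Put
$$g(x)=\frac{f(x)}x,\qquad \bar g=\frac1t\int_t^{2t}g,\qquad w_\alpha(x)=\bar g\,x\,r_\alpha(x)\chi_{(0,t)}(x)+f(x)\chi_{[t,\infty)}(x).$$
Integration against $p_f$ shows that the output has sub-probability density $t^aw_\alpha/(4\mu)$. Hence, given which trials produce an output, the outputs are iid with density $q_\alpha=w_\alpha/\|w_\alpha\|_1$.

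Creating artificial points at a boundary is in the spirit of Cowling and Hall (1996). Exponentiation was used to keep a boundary correction nonnegative by Jones and Foster (1996).

### 2.3. Two Conversion Procedures

The *fixed-kernel procedure* uses $\alpha=1$. If it obtains fewer than $m$ outputs, it starts again with fresh data and a larger $t$.

The *pilot procedure* estimates $\alpha_f=f'(0)/\bar g$ from the first $N=\lfloor n/2\rfloor$ observations. Let $K_0(z)=(28-18z)\chi_{[1,2]}(z)$ and $K_1(z)=(12z-18)\chi_{[1,2]}(z)$. For $i,j\in\{0,1\}$, the integral $\int z^iK_j(z)\,dz$ equals $1$ if $i=j$ and $0$ otherwise. Given $h\ge t$, define
$$G_j=\frac1{Nh^{j+1}}\sum_{i=1}^N Y_i^{-a-1}K_j(Y_i/h),\qquad \hat\alpha=\Pi\Big(\frac{G_0}{G_0+\frac32tG_1}\Big),$$
where $\Pi$ is the projection onto $[-5,5]$, and $\hat\alpha=1$ if the denominator vanishes. The procedure applies $(t,\hat\alpha)$-trials to the remaining observations and returns the first $m$ outputs. If there are fewer, it returns an arbitrary vector.

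Negative values of $\hat\alpha$ are allowed on purpose. Although $\alpha_f\ge0$, truncating $\hat\alpha$ at zero would create a bias of the size of its standard deviation when $f'(0)=0$.

## 3. Assumptions

Fix $0<\eta\le1$, $M\ge3^a$, and $L\ge L_0$, where $L_0\ge4$ is an absolute constant specified in Appendix B. The class $\mathcal F$ consists of the densities on $[0,\infty)$ satisfying:

**F.** (i) $f$ is twice continuously differentiable, $|f|,|f'|,|f''|\le L$, and $|f''(u)-f''(v)|\le L|u-v|^\eta$ for $u,v\ge0$;

(ii) $f(0)=0$;

(iii) $\mu\le M$.

For a fixed $0<\ell\le1/2$, let $\mathcal F_+=\{f\in\mathcal F:f'(0)\ge\ell\}$. When $a=1$, this subclass contains Kakizawa's running example $xe^{-x}$. The letters $c,C$ denote positive constants, varying from line to line, that depend only on $a,\eta,L,M,\ell$ unless stated otherwise.

**Remark 1.** Condition F(i) is Kakizawa's smoothness assumption with a common constant, and F(ii) follows from his assumption that $f(x)/x$ is bounded. Our lower bounds for the deficiency use only $C^\infty$ densities supported in $[0,3]$, which also satisfy his integrability conditions. Adding those conditions to F therefore leaves Theorems 1 and 2 unchanged.

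The next assumption is used only in Subsection 4.2.

**A.** The kernel $k(y;\beta,x)$ is jointly measurable and is a density in $y\ge0$. For some $C_k$ and all $0<x,\beta\le1$,
$$\sup_y k\le\frac{C_k}{\{\beta(x+\beta)\}^{1/2}},\qquad \Big|\int(y-x)k\,dy\Big|\le C_k\beta,\qquad \int(y-x)^2k\,dy\le C_k\beta(x+\beta).$$

Chen's (2000) gamma kernel satisfies A. Its mean is $x+\beta$, its variance is $\beta(x+\beta)$, and Stirling's formula gives the first bound.

## 4. Main Results

### 4.1. Order of the Deficiency

**Theorem 1.** *Let $0<a\le3$ and $t_*=(m/n)^{1/a}$, and put*
$$\Delta_{n,m}=\min\Big\{1,\ mt_*^3,\ \big(mt_*^{3+\eta}\big)^{(a+1)/(a+2+\eta)}\Big\}.$$
*Then, for all $1\le m\le n$,*
$$c\,\Delta_{n,m}\le\delta_{n,m}(\mathcal F)\le C\,\Delta_{n,m}.$$
*For LB data, $\Delta_{n,m}=\min\{1,\ m^4/n^3,\ m^{2+2/(3+\eta)}/n^2\}$.*

**Theorem 2.** *Let $0<a\le3$, and let $(\mathcal G,D)$ be either $(\mathcal F,3+\eta)$ or $(\mathcal F_+,4+2\eta)$. As $n\to\infty$,*
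$$\delta_{n,m}(\mathcal G)\to\begin{cases}0,&\text{if } m/n^{D/(D+a)}\to0,\\[2pt] 1,&\text{if } m/n^{D/(D+a)}\to\infty.\end{cases}$$

Thus, for $a=\eta=1$, the biased sample is worth about $n^{4/5}$ direct observations on $\mathcal F$, and about $n^{6/7}$ on $\mathcal F_+$.

**Remark 2.** The fixed-kernel procedure attains the second term of $\Delta_{n,m}$, and the pilot procedure attains the third. For $a=1$, the change occurs at $m=n^{(3+\eta)/(4+2\eta)}$. For $a=1$ and $m\le n^{1/2}$, the lower bound $cm^4/n^3$ already holds in a fixed one-parameter family of $C^\infty$ densities (Appendix B.2). Higher smoothness cannot improve that range.

**Remark 3.** Consider a rule whose outputs all belong to $\{Y_1,\dots,Y_n\}$, such as rejection sampling or resampling from Cox's estimator. Let $f(x)=x$ on $[0,1]$, and take $t=\min\{\lambda t_*,m^{-1/2}\}$ with $\lambda$ small. The output meets $[0,t]$ with probability at most $Cnt^{a+2}\le C\lambda^amt^2$. A direct sample meets it with probability at least $mt^2/4$. The error of the rule is therefore at least $c\min\{1,mt_*^2\}$. For LB data, this tends to zero only if $m=o(n^{2/3})$.

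### 4.2. Truncated MISE of the Bhattacharyya-Type Estimator

For $a=1$ and $\epsilon\propto n^{-1/2}$, Kakizawa (2023) defined
$$\tilde f(x)=\frac{1}{nxW_n}\sum_{i=1}^nk(Y_i;\beta,x),\qquad W_n=\frac1n\sum_{i=1}^n(Y_i+\epsilon)^{-1}+\epsilon .$$
Write $MSE(x)=E[\{\tilde f(x)-f(x)\}^2]$.

**Theorem 3.** *Suppose that $a=1$, $f\in\mathcal F$, Assumption A holds, and $\beta\propto n^{-2/5}$.*

*(i) If $f>0$ on some interval $(0,x_0)$, then, for all large $n$, $\int_0^uMSE(x)\,dx=\infty$ for every $u>0$.*

*(ii) Let $0<\tau_0<1/2$ and $\tau>\tau_0$. If $\tau<3/2$, then $\int_{\beta^\tau}^{\beta^{\tau_0}}MSE(x)\,dx=o(n^{-4/5})$. If $\tau\ge3/2$ and $f'(0)>0$, this integral is at least a positive multiple of $n^{-4/5}$ for all large $n$.*

When the hypotheses of Kakizawa's Theorem 8 also hold, its expansion therefore extends from $\tau<1/2$ to $\tau<3/2$. It extends no further if $f'(0)>0$.

## 5. Discussion

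By Theorem 2, no conversion with vanishing error yields a direct sample of size proportional to $n$, even on $\mathcal F_+$. Its proof exhibits finite testing problems that $o(n)$ direct observations solve, while $n$ biased observations do asymptotically no better than guessing. The agreement of the MISE rates is thus a property of that loss.

We have not determined the constants in Theorem 1. On $\mathcal F_+$, we have found the critical size of $m$ but not the order of the deficiency below it. The procedures use $\eta$, $L$, and $M$, and their finite-sample performance has not been examined.

## Appendix A

### Appendix A.1 Standard Inequalities

For densities $p,q$,
$$1-e^{-mH^2(p,q)/2}\le d(p^{\otimes m},q^{\otimes m})\le\min\{m\,d(p,q),\ m^{1/2}H(p,q)\}.\tag{A1}$$
For a density $p$ and a nonzero integrable $w\ge0$, the triangle inequality gives
$$\big\|w/\|w\|_1-p\big\|_1\le2\|w-p\|_1,\qquad H(w/\|w\|_1,p)\le2H(w,p).\tag{A2}$$
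A binomial variable with mean $b$ is at most $b/2$ with probability at most $e^{-b/8}$. If $S$ is a sum of independent variables $\xi_i\in[0,1]$, Rosenthal's (1970) inequality gives
$$E[(S-ES)^6]\le C\Big\{\sum_iE\xi_i^6+\Big(\sum_iE\xi_i^2\Big)^3\Big\}.\tag{A3}$$

### Appendix A.2 Auxiliary Lemmas

Throughout, $s=1+\eta$. In this subsection, $f\in\mathcal F$ and $0<t\le t_0=L^{-1/2}$.

Since $g(x)=\int_0^1f'(ux)\,du$, we have $0\le g\le L$, and $g$ is Lipschitz-continuous with constant $L$. It follows that $\|w_\alpha\|_1\ge1-Lt^2/2\ge1/2$. Hence
$$P[\text{a }(t,\alpha)\text{-trial produces an output}]\ge t^a/(8M).\tag{A4}$$
With $g_0=f'(0)\ge0$ and $g_1=f''(0)/2$, Taylor's theorem yields
$$|g(x)-g_0-g_1x|\le Lx^s.\tag{A5}$$
We write $Q_\alpha=q_\alpha^{\otimes m}$ and $\Lambda=m\bar gt^2$.

**Lemma A1.** *(i) $|\bar g-g_0-\frac32tg_1|\le4Lt^s$ and $g_0+t|g_1|\le C(\bar g+t^s)$.*

*(ii) $d(Q_1,f^{\otimes m})\le Cmt^3$. For all $|\alpha|\le5$, $d(Q_\alpha,f^{\otimes m})\le Cmt^2(\bar g+t^s)$.*

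*(iii) If $\bar g\ge56Lt^s$, then $0\le\alpha_f\le9/2$ and $|w_{\alpha_f}(x)-f(x)|\le5Lt^sx$ on $(0,t)$. Consequently, $d(Q_{\alpha_f},f^{\otimes m})\le Cmt^{2+s}$.*

**Proof.** Averaging (A5) over $[t,2t]$ gives the first inequality. Since $g(2t)\ge0$, we also have $g_0+2tg_1\ge-4Lt^s$. Therefore
$$g_0=4\big(g_0+\tfrac32tg_1\big)-3(g_0+2tg_1)\le4\bar g+28Lt^s.$$
This proves the rest of (i), and the bound on $\alpha_f$.

By (A1) and (A2),
$$d(Q_\alpha,f^{\otimes m})\le m\int_0^tx\,|\bar gr_\alpha(x)-g(x)|\,dx.$$
On $(0,t)$ we have $r_1=1$ and $|\bar g-g|\le2Lt$. We also have $r_\alpha\le5$ and, by (i) and (A5), $g\le C(\bar g+t^s)$. This proves (ii). Finally, $\bar gr_{\alpha_f}=g_0+(\bar g-g_0)v$ differs from $g_0+g_1x$ by at most $4Lt^s$. With (A5), this proves (iii). □

A dot denotes differentiation in $\alpha$. The next lemma shows that centered noise in $\hat\alpha$ matters only to second order. It is analogous to the variance bound for mixed Poisson laws in Barbour et al. (1992).

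**Lemma A2.** *For $\alpha,\alpha'\in[-5,5]$,*
$$\|\dot Q_\alpha\|_1\le C\min\{\Lambda,\Lambda^{1/2}\},\qquad \|Q_{\alpha'}-Q_\alpha-(\alpha'-\alpha)\dot Q_\alpha\|_1\le C\Lambda(\alpha'-\alpha)^2.$$

**Proof.** The function $\psi$ is $C^1$, and is $C^2$ away from zero. It satisfies $0<\psi'\le1$, $0\le\psi''\le1$, and $(\psi')^2\le\psi$. Hence
$$|\dot r_\alpha|\le1,\qquad \dot r_\alpha^2/r_\alpha\le1/v,\qquad |\ddot r_\alpha|\le1/v\quad(\alpha\ne0).$$
As $x/v=3t/2$, each of $\|\dot w_\alpha\|_1$, $\|\ddot w_\alpha\|_1$, and $\int\dot w_\alpha^2/w_\alpha$ is at most $\frac32\bar gt^2\le\frac32$. Since $\|w_\alpha\|_1\ge1/2$, differentiation of the quotient gives
$$\|\dot q_\alpha\|_1+\|\ddot q_\alpha\|_1+I\le C\bar gt^2,\qquad I=\int\dot q_\alpha^2/q_\alpha .$$

The set $\{q_\alpha>0\}$ does not depend on $\alpha$. Under $Q_\alpha$, the scores $u_i=(\dot q_\alpha/q_\alpha)(x_i)$ are independent with mean zero and variance $I$. Moreover,
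$$\dot Q_\alpha=Q_\alpha\sum_iu_i,\qquad \ddot Q_\alpha=Q_\alpha\Big\{\sum_i\frac{\ddot q_\alpha}{q_\alpha}(x_i)+\sum_{i\ne j}u_iu_j\Big\}.$$
The first identity gives $\|\dot Q_\alpha\|_1\le\min\{m\|\dot q_\alpha\|_1,(mI)^{1/2}\}$. The double sum has second moment $2m(m-1)I^2$. Thus $\|\ddot Q_\alpha\|_1\le m\|\ddot q_\alpha\|_1+\sqrt2\,mI\le C\Lambda$ for $\alpha\ne0$. Taylor's formula with integral remainder completes the proof. □

**Lemma A3.** *Suppose that $n\ge2$, $t\le h\le1$, and $\bar g\ge56Lt^s$. Put $\sigma^2=h^{2s}+\|g\|_{[h,2h]}/(nh^{a+2})$. Then*
$$E[(\hat\alpha-\alpha_f)^2]\le C\frac{\sigma^2}{\bar g^2},\qquad |E\hat\alpha-\alpha_f|\le C\Big(\frac{h^s}{\bar g}+\frac{\sigma^2}{\bar g^2}\Big).$$

**Proof.** By (A5),
$$E[\mu h^jG_j]=\int_1^2K_j(z)g(hz)\,dz=h^jg_j+O(h^s),$$
and
$$\operatorname{Var}[\mu h^jG_j]\le\frac{\mu}{Nh^2}\int_h^{2h}K_j^2(y/h)\,y^{-a-1}g(y)\,dy\le C\sigma^2.$$
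Let $U=(\mu G_0-g_0)/\bar g$ and $V=\{\mu(G_0+\frac32tG_1)-\bar g\}/\bar g$. Lemma A1(i) and $t\le h$ give
$$|EU|+|EV|\le Ch^s/\bar g,\qquad E[U^2+V^2]\le C\sigma^2/\bar g^2.$$

Now $\hat\alpha=\Pi\{(\alpha_f+U)/(1+V)\}$, with $\alpha_f\in[0,9/2]$. On a fixed neighborhood of $(U,V)=(0,0)$, the projection is inactive and the quotient has bounded first and second derivatives. Outside that neighborhood, $|\hat\alpha-\alpha_f|\le10$. Hence, everywhere,
$$|\hat\alpha-\alpha_f|\le C(|U|+|V|),\qquad |\hat\alpha-\alpha_f-(U-\alpha_fV)|\le C(U^2+V^2).$$
Taking expectations proves both claims. □

## Appendix B

Put $\rho=s/(s+a+1)$ and, with $m,n$ fixed,
$$R(t)=mt^2\min\{t,(nt)^{-\rho}\}.$$
Since $m=nt_*^a$, we have $mt_*^2(nt_*)^{-\rho}=(nt_*^{s+a+2})^{1-\rho}=(mt_*^{3+\eta})^{1-\rho}$. Thus $\Delta_{n,m}=\min\{1,R(t_*)\}$.

For the lower bounds, fix three $C^\infty$ functions on $[0,\infty)$:

- a density $f_*$ supported in $[2,3]$, extended by zero to negative arguments;
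- a density $f_+$ supported in $[0,3]$, with $f_+(x)=x$ on $[0,1]$;
- a nonincreasing $\phi$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

If $\varphi$ is smooth and $0<r\le1$, then $r^{2+\eta}\varphi(\cdot/r)$ satisfies F(i) with the constant $2\max_{j\le3}\sup|\varphi^{(j)}|$. Consequently, all the densities constructed below satisfy F(i) with one absolute constant, which we take as $L_0$. They satisfy F(iii) because $M\ge3^a$.

### Appendix B.1 Proof of the Upper Bound in Theorem 1

*Step 1: the fixed-kernel procedure.* Let $t_j^a=32M4^jm/n$. Let $J$ be the largest $j\ge1$ with $t_j\le t_0$, or $J=0$ if there is none. Take disjoint blocks of observations of sizes $\lfloor n2^{-j}\rfloor\ge n2^{-j-1}$, $1\le j\le J$. Apply $(t_j,1)$-trials to block $j$. Return the first $m$ outputs of the first block having at least $m$ outputs, or an arbitrary vector if every block fails.

By (A4), block $j$ has at least $2^{j+1}m$ expected outputs, so it fails with probability at most $\exp(-2^{j-2})$. Given that block $j$ is used, the error is at most $Cmt_j^3$ by Lemma A1(ii). If all blocks fail, the error is at most $1\le Cmt_{J+1}^3$. Therefore
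$$\delta_{n,m}(\mathcal F)\le Cm\Big\{t_1^3+\sum_{j\ge2}t_j^3\exp(-2^{j-3})\Big\}\le Cmt_*^3 .$$

*Step 2: tuning the pilot procedure.* It remains to treat the case $(nt_*)^{-\rho}<t_*$, in which $R(t_*)=(nt_*^{s+a+2})^{1-\rho}$. Since $\delta_{n,m}\le1$, we may assume that $R(t_*)$ is below a small constant. In particular, $n\ge2$. Set
$$t=(32M)^{1/a}t_*,\qquad h=(nt)^{-1/(s+a+1)},$$
so that
$$h^s=(nt)^{-\rho}=\frac1{nth^{a+1}}.$$
Smallness of $nt^{s+a+2}$ gives $t\le t_0$ and $t\le h$. Also, $nt_*>1$ gives $h\le1$.

Given the pilot sample, the expected number of outputs is at least $2m$ by (A4). Compare the procedure with an unlimited sequence of trials, whose first $m$ outputs have the mixture law $EQ_{\hat\alpha}$. Its error is then at most
$$d(EQ_{\hat\alpha},f^{\otimes m})+e^{-m/4}.\tag{B1}$$
In the present case $t_*>n^{-s/(2s+a+1)}$. Since $a\le3$ and $s\le2$, this implies $m=nt_*^a\ge n^{1/4}$. Moreover $R(t_*)\ge n^{-4/a}$, so $e^{-m/4}\le CR(t_*)$.

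*Step 3: the first term of (B1).* If $\bar g<56Lh^s$, Lemma A1(ii) bounds this term by $Cmt^2h^s$.

Suppose that $\bar g\ge56Lh^s$. Then (A5) and Lemma A1(i) give $\|g\|_{[h,2h]}\le C\bar gh/t$. Hence
$$\sigma^2\le h^{2s}+\frac{C\bar g}{nth^{a+1}}\le C\bar gh^s.$$
By Lemmas A2 and A3,
$$\|EQ_{\hat\alpha}-Q_{\alpha_f}\|_1\le C\Lambda\big\{|E\hat\alpha-\alpha_f|+E[(\hat\alpha-\alpha_f)^2]\big\}\le C\Lambda\frac{h^s}{\bar g}=Cmt^2h^s.$$
Lemma A1(iii) adds at most $Cmt^{2+s}\le Cmt^2h^s$. Since $mt^2h^s\le CR(t_*)$, the upper bound follows in both cases. □

### Appendix B.2 Proof of the Lower Bound in Theorem 1

We use three densities. Outside a very unlikely event, their biased likelihoods are nearly log-convex in the index, and so is the probability of any output event. The probability that a direct sample meets $[0,t]$ violates this constraint.

*Step 1: three densities.* Let $\theta,\lambda\in(0,1)$ be small constants, to be chosen in that order. The constants $C$ in this proof do not depend on them.

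The function $R$ is continuous and increasing, with $R(0+)=0$ and $R(\lambda t_*)\ge\lambda^3R(t_*)$. Choose $t\le\lambda t_*$ with $R(t)=\min\{1,R(\lambda t_*)\}$, and set
$$h=\min\{1,(nt)^{-1/(s+a+1)}\},\qquad \kappa=\theta\min\{t,(nt)^{-\rho}\},\qquad B=m\kappa t^2=\theta R(t).$$
Then $\theta\lambda^3\Delta_{n,m}\le B\le\theta$ and $nt^a\le\lambda^am$. Furthermore,
$$t\le h\le1,\qquad \kappa\le\theta\min\{t,h^s\},\qquad n\kappa th^{a+1}\le\theta.\tag{B2}$$
Only $t\le h$ needs an argument. If $t>h$, then $(nt)^{-\rho}=h^s<t$, and so $R(t)=\{m/(nt^a)\}(t/h)^{a+1}>1$. This contradicts the choice of $t$.

For $j=0,1,2$, define
$$F_j(x)=f_*(x)+\frac\kappa tx^2\phi(x)+j\kappa x\phi(x/h),\qquad f_j=F_j/\|F_j\|_1 .$$
By (B2), $\kappa/t\le\theta$ and $\kappa h\le\theta h^{2+\eta}$. Hence $f_j\in\mathcal F$ and $1\le\|F_j\|_1\le1+C\theta$. The biased densities are $p_j=x^aF_j/N_j$, where $N_j=\int x^aF_j\ge1$.

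*Step 2: approximate log-convexity.* Let
$$z(x)=\min\{1,t/x\}\chi_{[0,2h]}(x),\qquad S=\sum_{i=1}^nz^2(Y_i).$$
Since $\phi(x/h)\le\phi(x)$, we have $0\le F_1-F_0\le zF_0$ on $(t,\infty)$. On this interval,
$$F_1^2=F_0F_2+(F_1-F_0)^2\le(1+z^2)F_0F_2 .$$
Also $N_1^2\ge N_0N_2$, because $N_j$ is affine in $j$. Thus $p_1\le e^{z^2/2}(p_0p_2)^{1/2}$ on $(t,\infty)$. On $\{S\le1/10\}$ every observation exceeds $t$, and therefore
$$p_1^{\otimes n}\le e^{1/20}\big(p_0^{\otimes n}p_2^{\otimes n}\big)^{1/2}.$$

Let $T$ be any Markov kernel. Let $\pi_j$ be the probability, under $Tp_j^{\otimes n}$, that some output lies in $[0,t]$. The Cauchy–Schwarz inequality yields
$$\pi_1\le e^{1/20}(\pi_0\pi_2)^{1/2}+P_1[S>1/10],\tag{B3}$$
where $P_1$ denotes probability under $p_1^{\otimes n}$.

*Step 3: the exceptional event.* Its probability must be small relative to $B$, which may itself tend to zero. Put $\nu_k=n\int z^kp_1$. On $[0,2h]$ we have $p_1(x)\le\kappa x^{a+1}(1+x/t)$. By (B2) and $a\le3$,
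$$\nu_2\le2n\kappa\Big(t^{a+2}+t\int_t^{2h}x^a\,dx\Big)\le C\theta,$$
$$\nu_8\le2n\kappa\Big(t^{a+2}+t^7\int_t^\infty x^{a-6}\,dx\Big)\le3\lambda^aB.$$
Take $\theta$ so small that $E_1S=\nu_2\le1/20$. Hölder's inequality gives $\nu_4^3\le\nu_2^2\nu_8$, and $z\le1$ gives $\nu_{12}\le\nu_8$. By (A3) and Markov's inequality,
$$P_1[S>1/10]\le C(\nu_{12}+\nu_4^3)\le C\lambda^aB\le B/100$$
for sufficiently small $\lambda$.

*Step 4: the direct sample.* Since $\int_0^tF_j=\kappa t^2(1/3+j/2)$, a sample from $f_j^{\otimes m}$ meets $[0,t]$ with probability
$$1-\Big(1-\int_0^tf_j\Big)^m=B\Big\{\frac13+\frac j2+O(\theta)\Big\}.$$
Choose $\theta$ so that the $O(\theta)$ term is also at most $1/100$ in absolute value.

Suppose that $T$ had error at most $B/100$ at all three densities. Then $\pi_0\le0.36B$, $\pi_1\ge0.81B$, and $\pi_2\le1.36B$. But (B3) would give $\pi_1\le(1.06\times0.7+0.01)B<0.76B$, a contradiction. Hence $\delta_{n,m}(\mathcal F)\ge B/100\ge c\Delta_{n,m}$. □

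The only properties of $h$ used were those in (B2). If $a=1$ and $m\le n^{1/2}$, then $nt^2\le1$ and $\kappa=\theta t$, so (B2) also holds with $h=1$. The three densities then belong to the fixed family proportional to $f_*+(\theta x^2+\vartheta x)\phi$, $0\le\vartheta\le2\theta$. This proves the claim in Remark 2.

### Appendix B.3 Proof of Theorem 2

*Convergence to zero.* For $\mathcal F$, this follows from Theorem 1.

For $\mathcal F_+$, we may assume $m\to\infty$, since $\delta_{n,m}$ is nondecreasing in $m$. Use the pilot procedure with $t=(32M)^{1/a}t_*$ and $h=n^{-1/(2s+a+2)}$. As $D=2s+2$, the hypothesis says that $t/h\to0$. For large $n$, uniformly on $\mathcal F_+$, we have $g\ge\ell/2$ on $[0,2t]$, $\bar g\ge56Lt^s$, and $\sigma^2\le Ch^{2s}$. Lemmas A2 and A3 give
$$E\|Q_{\hat\alpha}-Q_{\alpha_f}\|_1\le C\Lambda^{1/2}E|\hat\alpha-\alpha_f|\le C(mt^2h^{2s})^{1/2}.$$
By Lemma A1(iii),
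$$H^2(w_{\alpha_f},f)\le\int_0^t\frac{(w_{\alpha_f}-f)^2}{f}\le Ct^{2s+2}.$$
Combining these bounds with (A1), (A2), and (B1), the error is at most $C(mt^2h^{2s})^{1/2}+e^{-m/4}$. This tends to zero, because $mt^2h^{2s}\le nt^{a+2}h^{2s}=(t/h)^{a+2}$.

*Convergence to one.* Choose $r\to0$ with $mr^D\to\infty$ and $nr^{D+a}\to0$. Let $f_\circ=f_*$ for $\mathcal F$, and $f_\circ=f_+$ for $\mathcal F_+$. Fix $J\ge2$, on which constants may now depend, and put
$$F_j(x)=f_\circ(x)+r^{2+\eta}f_*(x/r-j),\qquad f_j=\frac{F_j}{1+r^{3+\eta}},\qquad 1\le j\le J.$$
For large $n$, these densities belong to $\mathcal G$.

The perturbations live on the non-overlapping intervals $[(j+2)r,(j+3)r]$. There, $f_\circ$ is zero in the first case and has exact order $r$ in the second. In both cases, $H^2(F_j,f_\circ)$ has exact order $r^D$. Using (A2) to normalize the biased densities, we obtain
$$H^2(f_j,f_k)\ge cr^D\quad(j\ne k),\qquad H^2(p_{f_j},p_{f_\circ})\le Cr^{D+a}.$$

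By (A1), the laws $f_j^{\otimes m}$ are pairwise asymptotically singular. Intersecting the acceptance regions of pairwise tests gives disjoint events $A_j$ with $f_j^{\otimes m}(A_j)\to1$. Also by (A1), $d(p_{f_j}^{\otimes n},p_{f_\circ}^{\otimes n})\to0$. For any $T$, some $j$ satisfies $Tp_{f_\circ}^{\otimes n}(A_j)\le1/J$. Thus $\liminf\delta_{n,m}(\mathcal G)\ge1-1/J$, and $J$ is arbitrary. □

### Appendix B.4 Proof of Theorem 3

Here constants may also depend on $f$, $C_k$, and the proportionality constants in $\beta$ and $\epsilon$. We take $n$ large.

*Lower bounds.* For $0<x\le\beta$, Assumption A gives $k\le C/\beta$ and $\int yk\,dy\le C\beta$. Hence there are constants $0<c_1<c_2$ such that $k$ has mass at least $1/2$ on $\mathcal I=[c_1\beta,c_2\beta]$. By the Cauchy–Schwarz inequality, $\int_{\mathcal I}k^2\,dy\ge c/\beta$.

On $\{Y_i\in\mathcal I\}$,
$$E[W_n\mid Y_i]\le(nc_1\beta)^{-1}+\mu^{-1}+\epsilon\le C,$$
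so Jensen's inequality gives $E[W_n^{-2}\mid Y_i]\ge c$. Keeping only the diagonal terms in $\tilde f^2(x)$, we find
$$MSE(x)\ge\tfrac12E[\tilde f^2(x)]-f^2(x)\ge\frac{c\,\min_{\mathcal I}p_f}{n\beta x^2}-L^2x^2,\qquad 0<x\le\beta.$$
Under the hypothesis of (i), the minimum is positive, which proves (i). If $f'(0)>0$, the minimum is at least $c\beta^2$. Integration over $[\beta^{3/2},\beta]$ then gives at least $cn^{-1}\beta^{-1/2}-C\beta^3\ge cn^{-4/5}$. This proves the second claim of (ii).

*Upper bound.* Let $Z(x)=\mu(nx)^{-1}\sum_ik(Y_i;\beta,x)$, so that $\tilde f=Z/(\mu W_n)$. The function $u(y)=yf(y)$ satisfies $u(y)\le Ly^2$ and $|u'(x)|\le2Lx$. For $x\le1$ and $y\ge0$, it also satisfies
$$|u(y)-u(x)-u'(x)(y-x)|\le2L(y-x)^2.$$
Assumption A therefore gives
$$|EZ(x)-f(x)|\le\frac{C\beta(x+\beta)}x,\qquad \operatorname{Var}[Z(x)]\le\frac{C(x+\beta)^{3/2}}{n\beta^{1/2}x^2}.$$
For $\tau<3/2$, it follows that
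$$\int_{\beta^\tau}^{\beta^{\tau_0}}E[(Z-f)^2]\,dx\le C\Big\{\beta^{2+\tau_0}+\beta^{4-\tau}+\frac{\beta^{\tau_0/2}+\beta^{3/2-\tau}}{n\beta^{1/2}}\Big\}=o(n^{-4/5}).$$

Since $E[Y^{-1}]=1/\mu$ and $E[Y^{-2}]<\infty$, we have $E[(\mu W_n-1)^2]=O(n^{-1})$. Also $W_n\ge n^{-1}\sum_i(Y_i+1)^{-1}$. By Hoeffding's inequality, $W_n\ge c$ except on an event of probability at most $e^{-cn}$. Outside that event,
$$|\tilde f-f|\le C(|Z-f|+|\mu W_n-1|).$$
On that event, $\tilde f(x)\le C/(\epsilon\beta^{1+\tau})$ for $\beta^\tau\le x\le1$, which is polynomial in $n$. Its contribution is therefore negligible, and the first claim of (ii) follows. □
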